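# Sharpness-Aware Minimax Quantization with an Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot quantization trains low-precision weights against a generator, which leads to a nonconvex-PL minimax problem over a grid. The grid leaves an error floor that further training cannot remove. Let $d$ be the number of weights, $\Delta$ the grid spacing, $l$ the smoothness constant and $\kappa$ the condition number. Existing analyses of quantized training give a floor of order $\kappa^2l^2d\Delta^2$ for the squared primal gradient. We show that the optimal floor is $\Theta(l^2\Delta^2(d+\kappa^2r))$, where $r$ measures the rank of the coupling between the players and can always be taken at most the dimension of the generator. A variant of the SAM-SGA algorithm of Zhu et al. (2023) attains this floor without a full-precision copy of the weights. With a warm-up stage, it also improves their stated rate by a factor $\kappa$ and matches the best known full-precision rate. Finally, we prove that when $\kappa$ is large and $\kappa r\ll d$, no rule that rounds a full-precision solution without consulting the objective can reach the optimal floor.

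## 1 Introduction

Quantizing a pre-trained language model without its training data can be posed as a game. A generator with parameters $\theta\in\mathbb R^n$ looks for inputs on which the quantized and original models disagree. The quantized weights $\hat\omega\in\Delta\mathbb Z^d$ are trained to reduce this disagreement, $f(\hat\omega,\theta)$.

Zhu et al. (2023) solve the game with SAM-SGA, which combines sharpness-aware minimization (SAM) for the weights with stochastic gradient ascent (SGA) for the generator. Write $\Phi=\max_\theta f(\cdot,\theta)$. Under a Polyak–Łojasiewicz (PL) condition in $\theta$, their main theorem states that $T$ steps with batch size $M$ and gradient variance $\sigma^2$ give

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\hat\omega_t)\|^2\le 2\sqrt{\frac{(\Phi(\hat\omega_0)-\Phi^*)\kappa^4\sigma^2}{MT}}+O(d\Delta^2).\tag{1}
$$

Two problems remain. ❶ The floor in (1) is not established: its proof carries a factor inversely proportional to the step size, and the algorithm can freeze at its starting point (Section 5). Bounds for quantized minimization can be applied to $\Phi$ instead, but $\Phi$ is only $O(\kappa l)$-smooth, so they give $\kappa^2l^2d\Delta^2$. ❷ The first term of (1) exceeds the best known full-precision rate (Yang et al., 2022) by a factor $\kappa$. Rounding the output of that faster method can again cost $\kappa^2l^2d\Delta^2$.

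We resolve both problems. The large curvature of $\Phi$ comes from the generator's response, which is confined to at most $n$ directions at any point. These directions change from point to point, so no fixed matrix captures them. We control them by comparing stochastic rounding with a sparse Gaussian perturbation, and then combining the PL and Poincaré inequalities.

With $N$ stochastic gradients, SAM radius $\beta$ and initial gap $V_0$, our method returns a grid point satisfying

$$
\mathbb E\|\nabla\Phi(\hat\omega)\|^2=O\!\left(\kappa\sigma\sqrt{\frac{lV_0}{N}}+\frac{\kappa lV_0+\kappa^4\sigma^2}{N}+l^2\beta^2+l^2\Delta^2(d+\kappa^2r)\right).\tag{2}
$$

The hidden constant is absolute, and $r=\min\{d,n\}$ is always allowed.

The paper makes three contributions. (1) It determines the optimal floor up to an absolute constant, improving the previous bound by a factor of order $\min\{\kappa^2,d/r\}$. (2) It attains this floor together with the best known full-precision rate. (3) It determines the optimal floors of deterministic and randomized rounding of a full-precision solution, and separates both from training on the grid.

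## 2 Related Works

**Nonconvex-PL minimax optimization.** Nouiehed et al. (2019) analyze descent steps interleaved with several ascent steps. Yang et al. (2022) adapt the smoothed method of Zhang et al. (2020) and find a point with primal gradient norm $\epsilon$ using $\tilde O(\kappa\epsilon^{-2}+\kappa^2\sigma^2\epsilon^{-4}+\kappa^5\sigma^2\epsilon^{-2})$ samples. Pan and Li (2026) prove that $\kappa\epsilon^{-2}$ is optimal for deterministic methods, and Ha (2026) shows that plain stochastic descent ascent is suboptimal. These results concern real-valued weights. Our two potential functions, our warm-up and the use of a final proximal subproblem are adapted from Zhang et al. (2020) and Yang et al. (2022).

**Training on a grid.** Stochastic rounding in training (Gupta et al., 2015) was analyzed by Li et al. (2017) and by Li and De Sa (2019), whose $\ell_1$ bound on the rounding variance we use. For $L$-smooth nonconvex minimization, Nikdan et al. (2026) obtain a floor of order $L^2d\Delta^2$ without master weights. Xu et al. (2026) obtain tight floors in terms of coordinate-wise smoothness constants, with value $L^2d\Delta^2/4$ when these are equal. Smoothness of $\Phi$ alone therefore cannot give our result.

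**Rounding after training.** For a quadratic loss, the cost of stochastic rounding is governed by the trace of the Hessian (see Chee et al., 2023). Our Lemma 4.1 is an analogue for nonquadratic max-functions. Chee et al. (2025) exploit low-rank gradient covariance through data-dependent rounding. Li, Ma and Cui (2026) explain an advantage of quantization-aware training within a geometric model of the loss. Our separation instead consists of matching worst-case bounds.

## 3 Methodology

**Stochastic quantization.** The quantizer $Q_\Delta$ acts independently on each coordinate. For $k\in\mathbb Z$ and $p\in[0,1)$, it sends $(k+p)\Delta$ to $(k+1)\Delta$ with probability $p$ and to $k\Delta$ otherwise. The error has mean zero and variance $p(1-p)\Delta^2$. Hence, for every grid point $\hat\omega$,

$$
\mathbb E\|Q_\Delta(\omega)-\omega\|^2\le\min\{d\Delta^2/4,\ \Delta\|\omega-\hat\omega\|_1\}.\tag{3}
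$$

Clamping is the projection $\Pi_B$ onto a box $B$ with corners on the grid. The case without clamping is $B=\mathbb R^d$.

**Sharpness-aware gradient.** Each occurrence of $g_\omega$ or $g_\theta$ denotes an average of $M$ fresh stochastic partial gradients. Following Foret et al. (2021), define

$$
g^\beta_\omega(\omega,\theta)=g_\omega\big(\omega+\beta g'/\|g'\|,\ \theta\big),\qquad g'=g_\omega(\omega,\theta).
$$

The two batches are independent, and the perturbation is zero if $g'=0$.

**Algorithm.** The first method modifies SAM-SGA by rounding stochastically and by taking one larger weight step per $O(\kappa)$ generator steps.

> **Algorithm 1: SAM-SGA with stochastic rounding**
>
> **Input:** $\hat\omega_0\in B\cap\Delta\mathbb Z^d$, $\theta_0$, $T$, $M$, $\beta$. Set $\eta=1/(12\kappa l)$.
>
> For $t=0,\dots,T-1$:
> 1. Set $\hat\omega_{t+1}=Q_\Delta\big(\Pi_B(\hat\omega_t-\eta\, g^\beta_\omega(\hat\omega_t,\theta_t))\big)$.
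> 2. Obtain $\theta_{t+1}$ from $\theta_t$ by $\lceil2\kappa\rceil$ steps $\theta\leftarrow\theta+g_\theta(\hat\omega_{t+1},\theta)/l$.
>
> **Output:** a uniformly random one of $\hat\omega_0,\dots,\hat\omega_{T-1}$.

**Warm-up.** The second method makes most of its progress with proximal steps and calls Algorithm 1 only to finish.

> **Algorithm 2: SAM-SGA with proximal warm-up**
>
> **Input:** $\hat\omega_0\in\Delta\mathbb Z^d$, $\theta_0$, $\beta$, accuracy $\epsilon$, and the initial gap $V_0$ (or an upper bound on it).
>
> 1. Let $h=2^{-j}\Delta$, where $j\ge0$ is the least integer with $\kappa l^2dh^2\le\epsilon^2$. Set $S=1+\lfloor lV_0/\epsilon^2\rfloor$ and use batch size $M_0=1+\lfloor\kappa\sigma^2/\epsilon^2\rfloor$.
> 2. From $(\hat\omega_0,\theta_0)$, run epochs $k=0,\dots,S$. Epoch $0$ has $\lceil96\kappa^2\rceil$ steps and the others have $\lceil96\kappa\rceil$. With $z_k$ the weights at the start of epoch $k$, a step is the simultaneous update
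> $$\omega\leftarrow Q_h\Big(\omega-\tfrac1{4l}\big[g_\omega^{\beta/\sqrt\kappa}(\omega,\theta)+2l(\omega-z_k)\big]\Big),\qquad\theta\leftarrow\theta+\tfrac1{24l}\,g_\theta(\omega,\theta).$$
> 3. Let $(\bar\omega,\bar\theta)$ be the starting point of a uniformly random step of epochs $1,\dots,S$.
> 4. Run Algorithm 1 on $f+l\|\omega-\bar\omega\|^2$ from $(Q_\Delta(\bar\omega),\bar\theta)$. Use $(3l,3\kappa)$ in place of $(l,\kappa)$, radius $\beta$, $B=\mathbb R^d$, $T=\lceil\kappa\rceil$ and $M=1+\lfloor\kappa^2\sigma^2/\epsilon^2\rfloor$.
>
> **Output:** the output of step 4.

## 4 Optimization

We first fix the problem class and then state the results. The proofs are in the Appendix.

**Assumption 4.1.** The function $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$ is differentiable. Both $\nabla_\omega f$ and $\nabla_\theta f$ are $l$-Lipschitz in each argument when the other is fixed.

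**Assumption 4.2.** The maximum $\Phi(\omega)=\max_\theta f(\omega,\theta)$ is attained for every $\omega$, and $\Phi^*=\inf\Phi>-\infty$. For some $\mu\in(0,l]$,

$$
\|\nabla_\theta f(\omega,\theta)\|^2\ge2\mu\,\delta(\omega,\theta),\qquad\text{where }\delta(\omega,\theta)=\Phi(\omega)-f(\omega,\theta).
$$

**Assumption 4.3.** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

Put $\kappa=l/\mu$ and $V_0=\Phi(\hat\omega_0)-\Phi^*+\delta(\hat\omega_0,\theta_0)$.

**Remark.** This is the setting of Yang et al. (2022). Zhu et al. list only two of the Lipschitz conditions, but their proof also uses the mixed ones, and their potential also contains the initial dual gap. Their boundedness assumption on $\theta$ is not needed here.

**Definition 4.1.** Let $J_\theta(\omega)$ be the Jacobian of the Lipschitz map $\omega\mapsto\nabla_\theta f(\omega,\theta)$, which exists almost everywhere. We say that $f$ has *coupling rank at most $r$* if, for every $\theta$, we have $\|J_\theta(\omega)\|_F^2\le l^2r$ for almost every $\omega$. For such an $r$, set

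$$
\Gamma=l^2\Delta^2(d+\kappa^2r).
$$

**Remark.** This is not an additional assumption. Since $J_\theta$ has operator norm at most $l$, the value $r=\min\{d,n\}$ is always valid. A smaller $r$ is valid when the singular values of $J_\theta$ decay, however large the generator is.

The following lemma is the main new tool.

**Lemma 4.1.** *Let Assumptions 4.1 and 4.2 hold. Fix $\omega,\theta$, and put $v=\mathbb E\|Q_\Delta(\omega)-\omega\|^2$ and $R=\pi lv+\frac\pi4\kappa lr\Delta^2$. Then*

$$
\mathbb E\,\Phi(Q_\Delta(\omega))\le\Phi(\omega)+R,\qquad\mathbb E\,\delta(Q_\Delta(\omega),\theta)\le\delta(\omega,\theta)+R.
$$

Smoothness of $\Phi$ would give $\kappa lv$ in place of $R$. The lemma removes $\kappa$ from the term that grows with the number of rounded weights.

To cover clamping, define the gradient mapping $\nabla_B\Phi(\omega)=\eta^{-1}[\omega-\Pi_B(\omega-\eta\nabla\Phi(\omega))]$. It equals $\nabla\Phi(\omega)$ when $B=\mathbb R^d$.

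**Theorem 4.1.** *Under Assumptions 4.1–4.3, for all $T,M\ge1$ and $\beta\ge0$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_B\Phi(\hat\omega_t)\|^2\le\frac{96\kappa lV_0}{T}+\frac{54\kappa^2\sigma^2}{M}+12l^2\beta^2+256\,\Gamma.
$$

**Remark.** Algorithm 1 does not need to know $r$. It uses $N\le5\kappa TM$ samples, so balancing $T$ and $M$ gives the leading term $O(\kappa^2\sigma\sqrt{lV_0/N})$. This is the dependence on $\kappa$ and $N$ stated in (1). A fixed SAM radius $\beta\le\sqrt d\,\Delta$ changes the floor only by a constant factor, whereas (1) requires $\beta\to0$ as $T$ grows.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let Assumptions 4.1–4.3 hold and let $\epsilon^2\ge\Gamma+l^2\beta^2$. Then Algorithm 2 returns $\hat\omega\in\Delta\mathbb Z^d$ with $\mathbb E\|\nabla\Phi(\hat\omega)\|^2\le C\epsilon^2$, using at most*

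$$
C\left(\frac{\kappa lV_0}{\epsilon^2}+\frac{\kappa^2lV_0\sigma^2}{\epsilon^4}+\kappa^2+\frac{\kappa^4\sigma^2}{\epsilon^2}\right)\tag{4}
$$

*stochastic gradients. In particular, (2) is achievable for every budget $N\ge4C\kappa^2$.*

**Remark.** The warm-up stores weights with $j\le\lceil\frac12\log_2\kappa\rceil$ extra bits, and with none if $\kappa r\ge d$. The first two terms of (4) are those of Yang et al. (2022) for real-valued weights. The last term has $\kappa^4$ where their bound has $\kappa^5$.

For the lower bounds, let $\mathcal F_r$ be the class of objectives that satisfy Assumptions 4.1 and 4.2 and have coupling rank at most $r$. A *rounding rule* is a possibly random map $q:\mathbb R^d\to\Delta\mathbb Z^d$ that does not depend on $f$. Its *floor* is the supremum of $\mathbb E\|\nabla\Phi(q(\omega^*))\|^2$ over $f\in\mathcal F_r$ and global minimizers $\omega^*$ of $\Phi$.

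**Theorem 4.3.** *Let $\kappa\ge2$, and let $r$ be an integer with $1\le r\le\min\{d,n\}$.*

*(a) The optimal floor on the grid satisfies*

$$
\frac\Gamma4\le\sup_{f\in\mathcal F_r}\ \inf_{\hat\omega\in\Delta\mathbb Z^d}\|\nabla\Phi(\hat\omega)\|^2\le256\,\Gamma.
$$

*(b) The optimal floor of a randomized rounding rule is $\Theta(l^2\Delta^2(\kappa d+\kappa^2r))$.*

*(c) The optimal floor of a deterministic rounding rule is $\Theta(\kappa^2l^2d\Delta^2)$.*

*All constants are absolute. The lower bounds hold even for strongly-convex-strongly-concave objectives.*

## 5 Analysis and Discussion

**Why change the rounding?** Take $f=\frac l2\|\omega\|^2-\frac\mu2\|\theta\|^2$ with exact gradients, which satisfy Assumption 4.3 for every $\sigma>0$. Start at $\hat\omega_0=k\Delta e_1$ and $\theta_0=0$. With rounding to the nearest grid point, the weights never move if the step size $\eta_\omega$ satisfies $\eta_\omega l(k\Delta+\beta)<\Delta/2$.

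The step sizes prescribed for (1) satisfy this for all large $T$. The left side of (1) then stays at $l^2k^2\Delta^2$, and $k$ is limited only by the bit width. So the constant in its $O(d\Delta^2)$ term cannot depend only on $l$, $\mu$ and $\sigma$.

**How much does training on the grid gain?** Theorem 4.3 gives the following tight orders.

| Method | Floor divided by $l^2\Delta^2$ |
|---|---|
| Exact solution, then the best deterministic rule | $\kappa^2d$ |
| Exact solution, then the best randomized rule | $\kappa d+\kappa^2r$ |
| Algorithms 1 and 2, with $\beta\le\sqrt d\,\Delta$ | $d+\kappa^2r$ |
| Best grid point | $d+\kappa^2r$ |

When $r\le d/\kappa^2$, our floor does not depend on $\kappa$. For the same worst-case accuracy, it then saves $\log_2\kappa-O(1)$ bits per weight over deterministic rounding.

**Would a fixed curvature matrix suffice?** It would not, even for $n=1$. Let $\kappa\ge2$, and let $\tau$ be the odd function with $\tau(\theta)=\theta$ on $[0,1]$ and $\tau(\theta)=1+\sin(\theta-1)$ for $\theta>1$. Then

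$$
f=\tfrac l4\,\tau(\theta)\cos\|\omega\|-\tfrac\mu2\theta^2-\tfrac l8(|\theta|-1)_+^2
$$

belongs to $\mathcal F_1$. Near the sphere $\|\omega\|=\pi/2$ we have $\Phi=\frac{\kappa l}{32}\cos^2\|\omega\|$, so the radial curvature on that sphere is $\kappa l/16$. Any fixed matrix that bounds the curvature of $\Phi$ is therefore at least $\frac{\kappa l}{16}I$, and every coordinate-wise smoothness constant is at least $\kappa l/16$.

## 6 Conclusion

For nonconvex-PL minimax problems with quantized weights, the optimal error floor is $\Theta(l^2\Delta^2(d+\kappa^2r))$. The condition number multiplies the coupling rank, which can be far smaller than the number of weights. Sharpness-aware training attains this floor at the best known full-precision rate, while rounding a full-precision solution by a fixed rule in general does not.

## Limitations

The results are theoretical, and the constants have not been optimized. The floor improves on $\kappa^2l^2d\Delta^2$ in order only when $r\ll d$. Both algorithms use known problem constants and accumulate minibatch gradients in full precision. Theorem 4.2 does not treat clamping, and we do not know whether its extra bits are necessary. Our lower bounds concern the floor and not the sample complexity. Parts (b) and (c) of Theorem 4.3 do not cover rounding methods that consult the objective.

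## A Appendix

### A.1 Basic Estimates

We use two published facts.

- **Quadratic growth** (Karimi et al., 2016, Theorem 2 and its proof). Under Assumptions 4.1 and 4.2, for every $(\omega,\theta)$ some maximizer $\theta^*$ of $f(\omega,\cdot)$ satisfies $\frac\mu2\|\theta-\theta^*\|^2\le\delta(\omega,\theta)$.
- **Gaussian Poincaré inequality** (Boucheron et al., 2013, Theorem 3.20). For a standard Gaussian vector $\zeta$ and a $C^1$ function $\phi$, we have $\operatorname{Var}\phi(\zeta)\le\mathbb E\|\nabla\phi(\zeta)\|^2$. It extends to Lipschitz $\phi$ by mollification.

The next lemma is standard; compare Nouiehed et al. (2019).

**Lemma A.1.** *The function $\Phi+\frac l2\|\cdot\|^2$ is convex. Moreover, $\Phi$ is differentiable, with $\nabla\Phi(\omega)=\nabla_\omega f(\omega,\theta^*)$ for every maximizer $\theta^*$, and*

$$
\Phi(\omega+u)\le\Phi(\omega)+\langle\nabla\Phi(\omega),u\rangle+\kappa l\|u\|^2,\tag{5}
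$$

$$
\|\nabla_\omega f(\omega,\theta)-\nabla\Phi(\omega)\|^2\le2\kappa l\,\delta(\omega,\theta),\tag{6}
$$

$$
\delta(\omega+u,\theta)\le2\delta(\omega,\theta)+2\kappa l\|u\|^2.\tag{7}
$$

*Proof.* The function $\Phi+\frac l2\|\cdot\|^2$ is a maximum of convex functions. Since $\nabla_\theta f(\omega,\theta^*)=0$, the PL inequality gives

$$
0\le\Phi(\omega+u)-f(\omega+u,\theta^*)\le\tfrac12\kappa l\|u\|^2.\tag{8}
$$

Together with smoothness of $f(\cdot,\theta^*)$, this proves the gradient formula and (5). Quadratic growth then gives (6). Finally, (5), (6) and smoothness of $f(\cdot,\theta)$ imply

$$
\delta(\omega+u,\theta)\le\delta(\omega,\theta)+\sqrt{2\kappa l\,\delta(\omega,\theta)}\,\|u\|+(\kappa l+l/2)\|u\|^2.
$$

The middle term is at most $\delta(\omega,\theta)+\frac12\kappa l\|u\|^2$, which proves (7). ∎

### A.2 Rounding Error: Proof of Lemma 4.1

**Gaussian perturbations.** Let $Z$ have independent coordinates $Z_i\sim\mathcal N(0,s_i^2)$ with $0\le s_i\le s$. We claim that

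$$
\mathbb E\,\Phi(\omega+Z)\le\Phi(\omega)+\tfrac l2\mathbb E\|Z\|^2+\tfrac12\kappa lrs^2.\tag{9}
$$

The function $\Phi$ is continuous and grows at most quadratically. By dominated convergence we may therefore assume that all $s_i>0$, so that $Z$ has a density.

Set $\bar f(\theta)=\mathbb Ef(\omega+Z,\theta)$. Smoothness in $\omega$ gives, for every $\theta$,

$$
\bar f(\theta)\le\Phi(\omega)+\tfrac l2\mathbb E\|Z\|^2.
$$

The gradient $\nabla\bar f(\theta)=\mathbb E\nabla_\theta f(\omega+Z,\theta)$ is $l$-Lipschitz, so a gradient step of size $1/l$ raises $\bar f$ by at least $\|\nabla\bar f\|^2/(2l)$. As $\bar f$ is bounded above, $\inf_\theta\|\nabla\bar f(\theta)\|=0$.

Apply the Poincaré inequality to each component of $\nabla_\theta f(\omega+Z,\theta)$ and sum:

$$
\mathbb E\|\nabla_\theta f(\omega+Z,\theta)\|^2\le\|\nabla\bar f(\theta)\|^2+s^2\,\mathbb E\|J_\theta(\omega+Z)\|_F^2\le\|\nabla\bar f(\theta)\|^2+s^2l^2r.
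$$

The PL inequality at $(\omega+Z,\theta)$ now yields

$$
\mathbb E\,\Phi(\omega+Z)\le\bar f(\theta)+\frac{\|\nabla\bar f(\theta)\|^2+s^2l^2r}{2\mu}.
$$

Insert the upper bound on $\bar f$ and take the infimum over $\theta$. This proves (9).

**Comparison with rounding.** We use the classical symmetrization and Gaussian comparison arguments (Ledoux and Talagrand, 1991), keeping track of which coordinates are nonzero.

Let $\xi=Q_\Delta(\omega)-\omega$, and let $\xi'$ be an independent copy. The coordinates of $\xi-\xi'$ are independent and symmetric, with values in $\{0,\pm\Delta\}$. Hence $\xi-\xi'$ has the law of $(\Delta\chi_i\operatorname{sign}\zeta_i)_i$, where the $\chi_i\in\{0,1\}$ are independent and $\zeta$ is an independent standard Gaussian vector. Also,

$$
\Delta^2\,\mathbb E\textstyle\sum_i\chi_i=\mathbb E\|\xi-\xi'\|^2=2v.
$$

Put $s=\Delta\sqrt{\pi/2}$ and $Z_i=s\chi_i\zeta_i$. Since $\mathbb E|\zeta_i|=\sqrt{2/\pi}$, we have $\mathbb E[Z_i\mid\chi,\operatorname{sign}\zeta]=\Delta\chi_i\operatorname{sign}\zeta_i$.

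The function $\Psi(u)=\Phi(\omega+u)+\frac l2\|u\|^2$ is convex. Apply Jensen's inequality twice, and then (9) conditionally on $\chi$:

$$
\mathbb E\Psi(\xi)\le\mathbb E\Psi(\xi-\xi')\le\mathbb E\Psi(Z)\le\Phi(\omega)+ls^2\,\mathbb E\textstyle\sum_i\chi_i+\tfrac12\kappa lrs^2=\Phi(\omega)+R.
$$

Thus $\mathbb E\Phi(\omega+\xi)\le\Phi(\omega)+R-lv/2$, which gives the first assertion. Subtracting $\mathbb Ef(\omega+\xi,\theta)\ge f(\omega,\theta)-lv/2$ gives the second. ∎

### A.3 Convergence on the Grid: Proof of Theorem 4.1

Write $\nu=\sigma^2/M$, $\delta_t=\delta(\hat\omega_t,\theta_t)$ and $V_t=\Phi(\hat\omega_t)-\Phi^*+\delta_t\ge0$. Fix $t$, let $g$ be the SAM gradient of that iteration, and put

$$
e=g-\nabla\Phi(\hat\omega_t),\qquad\omega_+=\Pi_B(\hat\omega_t-\eta g),\qquad w=(\hat\omega_t-\omega_+)/\eta.
$$

Given the past and the SAM perturbation, $g$ has variance at most $\nu$, and its mean lies within $l\beta$ of $\nabla_\omega f(\hat\omega_t,\theta_t)$. By (6),

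$$
\mathbb E\|e\|^2\le\nu+2l^2\beta^2+4\kappa l\,\mathbb E\delta_t.\tag{10}
$$

**Descent.** The projection inequality gives $\langle g,w\rangle\ge\|w\|^2$. Using (5), (7) and $\kappa l\eta=1/12$, we obtain

$$
\Phi(\omega_+)\le\Phi(\hat\omega_t)-\tfrac{5\eta}{12}\|w\|^2+\tfrac\eta2\|e\|^2,\qquad\delta(\omega_+,\theta_t)\le2\delta_t+\tfrac\eta6\|w\|^2.
$$

**Rounding.** Since $\hat\omega_t$ is a grid point, (3) bounds the rounding variance at $\omega_+$ by $\eta\Delta\sqrt d\,\|w\|$. By Lemma 4.1, rounding increases each of the two quantities above, in conditional expectation, by at most

$$
R_t=\pi l\eta\Delta\sqrt d\,\|w\|+\tfrac\pi4\kappa lr\Delta^2.
$$

Young's inequality gives

$$
\tfrac54R_t\le4l\eta\Delta\sqrt d\,\|w\|+\kappa lr\Delta^2\le\tfrac\eta8\|w\|^2+32\eta\Gamma.\tag{11}
$$

**Ascent.** By smoothness, one generator step raises $f$ in conditional expectation by at least $(\|\nabla_\theta f\|^2-\nu)/(2l)$. By the PL inequality, it therefore takes $\mathbb E\delta$ to at most $(1-1/\kappa)\mathbb E\delta+\nu/(2l)$. We have $(1-1/\kappa)^{\lceil2\kappa\rceil}\le1/4$ and $\kappa\nu/(2l)=6\eta\kappa^2\nu$. Hence

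$$
\mathbb E\delta_{t+1}\le\tfrac14\,\mathbb E\big[2\delta_t+\tfrac\eta6\|w\|^2+R_t\big]+6\eta\kappa^2\nu.
$$

**Potential.** Add the bounds for $\Phi$ and $\delta$, and use (11):

$$
\mathbb E[V_{t+1}-V_t]\le\mathbb E\big[-\tfrac\eta4\|w\|^2+\tfrac\eta2\|e\|^2-\tfrac12\delta_t\big]+6\eta\kappa^2\nu+32\eta\Gamma.
$$

The projection is nonexpansive, so $\|w\|^2\ge\frac12\|\nabla_B\Phi(\hat\omega_t)\|^2-\|e\|^2$. After this substitution the coefficient of $\|e\|^2$ is $3\eta/4$. By (10), that term contributes $\frac14\mathbb E\delta_t$, which $-\frac12\mathbb E\delta_t$ absorbs, plus $\frac{3\eta}4(\nu+2l^2\beta^2)$. Therefore

$$
\tfrac\eta8\,\mathbb E\|\nabla_B\Phi(\hat\omega_t)\|^2\le\mathbb E[V_t-V_{t+1}]+\eta\big(\tfrac{27}4\kappa^2\nu+\tfrac32l^2\beta^2+32\Gamma\big).
$$

Sum over $t$ and multiply by $8/(\eta T)$. ∎

### A.4 Faster Rate: Proof of Theorem 4.2

For a center $z$, define

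$$
F_z(\omega,\theta)=f(\omega,\theta)+l\|\omega-z\|^2,\qquad\psi_z(\theta)=\min_\omega F_z(\omega,\theta),
$$

$$
P(z)=\min_\omega\{\Phi(\omega)+l\|\omega-z\|^2\}.
$$

Both minimizations are $l$-strongly convex. Call their minimizers $\omega_\theta$ and $p$, respectively. Strong convexity and Assumption 4.1 make $\theta\mapsto\omega_\theta$ a $1$-Lipschitz map. By Danskin's theorem, $\nabla\psi_z(\theta)=\nabla_\theta f(\omega_\theta,\theta)$, so $\psi_z$ is $2l$-smooth.

Our potential is the following sum of two nonnegative terms:

$$
W_z(\omega,\theta)=[F_z(\omega,\theta)-\psi_z(\theta)]+[P(z)-\psi_z(\theta)].
$$

At a point $(\omega,\theta)$, write

$$
a=\nabla_\omega F_z,\qquad b=\nabla\psi_z,\qquad c=\nabla_\theta f-b,\qquad H=\|a\|^2+\|b\|^2.
$$

Then $\|c\|\le l\|\omega-\omega_\theta\|\le\|a\|$.

**Lemma A.2.** *At every $(\omega,\theta)$ and for every $z'$,*

$$
\text{(i) }W_z\le\frac{\kappa H}{2l},\qquad\text{(ii) }l\|\omega-p\|^2\le4W_z,\qquad\text{(iii) }W_{z'}\le2W_z+8l\|z'-z\|^2.
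$$

*Proof.* (i) Strong convexity gives $F_z-\psi_z\le\|a\|^2/(2l)$. Testing the minimum that defines $P$ at $\omega_\theta$ gives $P-\psi_z\le\delta(\omega_\theta,\theta)\le\|b\|^2/(2\mu)$.

(ii) Strong convexity gives $\frac l2\|\omega-\omega_\theta\|^2\le F_z-\psi_z$ and $\frac l2\|p-\omega_\theta\|^2\le F_z(p,\theta)-\psi_z\le P-\psi_z$. Combine these with $\|\omega-p\|^2\le2\|\omega-\omega_\theta\|^2+2\|p-\omega_\theta\|^2$.

(iii) As functions of $z$, the expression $F_z-l\|z\|^2$ is affine and $P(z)-l\|z\|^2$ is concave. Moreover,

$$
\psi_z(\theta)+l\|z\|^2=\min_\omega\big\{f(\omega,\theta)+\tfrac l2\|\omega\|^2+\tfrac l2\|\omega-2z\|^2\big\}
$$

is convex, being a partial minimum of a jointly convex function. So $W_z-4l\|z\|^2$ is concave, which gives $W_{z+u}+W_{z-u}\le2W_z+8l\|u\|^2$. Take $u=z'-z$ and drop $W_{z-u}\ge0$. ∎

**Lemma A.3.** *Let $\mathcal E=\|\nabla_\omega f\|^2+\kappa\|\nabla_\theta f\|^2$. The point chosen in step 3 of Algorithm 2 satisfies $\mathbb E\,\mathcal E(\bar\omega,\bar\theta)=O(\epsilon^2)$.*

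*Proof.* **One step.** Let $(u_1,u_2)$ be the increment of $(\omega,\theta)$ in a step with center $z$, and let $W_z^+$ be the new value of the potential. The function $F_z$ is $3l$-smooth in $\omega$ and $l$-smooth in $\theta$, its mixed Lipschitz constant is $l$, and $\psi_z$ is $2l$-smooth. Hence

$$
W_z^+\le W_z+\langle a,u_1\rangle+2l\|u_1\|^2+\langle c-b,u_2\rangle+3l\|u_2\|^2.
$$

Condition on the current point. Write $u_1=-(a+e)/(4l)$, where $e$ collects the sampling error, the SAM bias and $-4l$ times the rounding error. The terms containing $u_1$ equal $(\|e\|^2-\|a\|^2)/(8l)$. The sampling and rounding errors are conditionally centered, so

$$
\mathbb E\|e\|^2\le\sigma^2/M_0+l^2\beta^2/\kappa+4l^2dh^2\le6\epsilon^2/\kappa.
$$

The vector $24l\,u_2$ has mean $b+c$ and variance at most $\epsilon^2/\kappa$. The terms containing $u_2$ therefore have expectation at most

$$
\frac{5\|c\|^2-3\|b\|^2}{96l}+\frac{\epsilon^2}{192\kappa l}.
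$$

Using $\|c\|\le\|a\|$ and then Lemma A.2(i),

$$
\mathbb EW_z^+\le W_z-\frac H{32l}+\frac{\epsilon^2}{\kappa l}\le\Big(1-\frac1{16\kappa}\Big)W_z+\frac{\epsilon^2}{\kappa l}.\tag{12}
$$

**One epoch.** Let $W_k$ and $W_k'$ be the values of $W_{z_k}$ at the start and end of epoch $k$. Iterating (12) gives

$$
\mathbb EW_0'\le\exp(-6\kappa)W_0+\frac{16\epsilon^2}l,\qquad\mathbb EW_k'\le\exp(-6)\,\mathbb EW_k+\frac{16\epsilon^2}l\quad(k\ge1).\tag{13}
$$

Let $p$ be the minimizer that defines $P(z_k)$. Test the minimum that defines $P(z_{k+1})$ at $p$, and use Lemma A.2(ii):

$$
\begin{aligned}
P(z_{k+1})&\le P(z_k)-l\|p-z_k\|^2+l\|p-z_{k+1}\|^2\\
&\le P(z_k)-\tfrac l2\|z_{k+1}-z_k\|^2+2l\|p-z_{k+1}\|^2\\
&\le P(z_k)-\tfrac l2\|z_{k+1}-z_k\|^2+8W_k'.
\end{aligned}
$$

Lemma A.2(iii) gives $W_{k+1}\le2W_k'+8l\|z_{k+1}-z_k\|^2$. Thus $U_k=16(P(z_k)-\Phi^*)+W_k\ge0$ satisfies

$$
U_{k+1}\le U_k-W_k+130W_k'.\tag{14}
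$$

**All epochs.** Minimizing the right side of (5) over $u$ gives $\|\nabla\Phi\|^2\le4\kappa l(\Phi-\Phi^*)$. Since $P(z_0)\le\Phi(z_0)$, strong convexity and (6) give

$$
W_0\le\delta(\hat\omega_0,\theta_0)+\|\nabla_\omega f(\hat\omega_0,\theta_0)\|^2/l\le8\kappa V_0.
$$

We have $1040\kappa\exp(-6\kappa)\le3$ and $130\exp(-6)\le\frac12$. So (13) and (14) imply

$$
\mathbb EU_1\le19V_0+\frac{2080\epsilon^2}l,\qquad\mathbb EU_{k+1}\le\mathbb EU_k-\tfrac12\mathbb EW_k+\frac{2080\epsilon^2}l\quad(k\ge1).
$$

Summing, and using $S\ge lV_0/\epsilon^2$, we get

$$
\frac1S\sum_{k=1}^S\mathbb EW_k=O(\epsilon^2/l).\tag{15}
$$

**Stationarity.** At any point of epoch $k$, we have $\nabla_\omega f=a-2l(\omega-z_k)$ and $\nabla_\theta f=b+c$. Applying Lemma A.2(ii) at this point and at the start of the epoch gives $l\|\omega-z_k\|^2\le8W_{z_k}+8W_k$. With Lemma A.2(i), it follows that

$$
\mathcal E\le36\kappa H+64lW_k.
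$$

By the first inequality in (12), the average of $\mathbb EH$ over the steps of epoch $k\ge1$ is at most $l\,\mathbb EW_k/(3\kappa)+32\epsilon^2/\kappa$. The average of $\mathbb E\mathcal E$ over that epoch is therefore at most $76l\,\mathbb EW_k+1152\epsilon^2$. Now apply (15). ∎

*Proof of Theorem 4.2.* Condition on $(\bar\omega,\bar\theta)$, and put $\bar{\mathcal E}=\mathcal E(\bar\omega,\bar\theta)$.

The objective $F_{\bar\omega}$ satisfies our assumptions with constants $(3l,\mu)$. It has the same dual gap $\delta$ as $f$. Its coupling rank is at most $r/9$, so its value of $\Gamma$ is $9\Gamma$. Its primal function $\tilde\Phi=\Phi+l\|\cdot-\bar\omega\|^2$ is $l$-strongly convex, with minimum $P(\bar\omega)$ attained at a point $p$.

Since $P(\bar\omega)\ge\psi_{\bar\omega}(\bar\theta)$,

$$
\tfrac l2\|\bar\omega-p\|^2\le\tilde\Phi(\bar\omega)-P(\bar\omega)\le\delta(\bar\omega,\bar\theta)+\frac{\|\nabla_\omega f(\bar\omega,\bar\theta)\|^2}{2l}\le\frac{\bar{\mathcal E}}{2l}.\tag{16}
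$$

In particular, $\delta(\bar\omega,\bar\theta)\le\bar{\mathcal E}/(2l)$.

Apply Lemma 4.1 to $F_{\bar\omega}$ at $\bar\omega$. By (3), the resulting $R$ is at most $3l\Delta^2(d+\kappa r)\le3\Gamma/l$. So the initial gap in step 4 has expectation at most $(\bar{\mathcal E}+6\Gamma)/l$. Theorem 4.1, with $T\ge\kappa$ and $\kappa^2\sigma^2/M\le\epsilon^2$, now gives

$$
\mathbb E\big[\|\nabla\tilde\Phi(\hat\omega)\|^2\mid\bar\omega,\bar\theta\big]=O(\bar{\mathcal E}+\epsilon^2).
$$

By strong convexity and (16),

$$
\|\nabla\Phi(\hat\omega)\|\le\|\nabla\tilde\Phi(\hat\omega)\|+2l\|\hat\omega-p\|+2l\|p-\bar\omega\|\le3\|\nabla\tilde\Phi(\hat\omega)\|+2\sqrt{\bar{\mathcal E}}.
$$

Lemma A.3 therefore yields $\mathbb E\|\nabla\Phi(\hat\omega)\|^2=O(\epsilon^2)$.

The warm-up uses $O((\kappa^2+\kappa S)M_0)$ samples and step 4 uses $O(\kappa^2M)$. Their sum is bounded by (4). For (2), take $C\ge1$ and choose

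$$
\epsilon^2=\Gamma+l^2\beta^2+4C\left(\kappa\sigma\sqrt{\frac{lV_0}N}+\frac{\kappa lV_0+\kappa^4\sigma^2}N\right).
$$

Each of the four terms of (4), including the factor $C$, is then at most $N/4$. ∎

### A.5 Optimal Floors: Proof of Theorem 4.3

**Upper bounds.** For (a), apply Theorem 4.1 with $B=\mathbb R^d$ and $\sigma=\beta=0$, and let $T\to\infty$.

For (b) and (c), let $\theta^*$ maximize $f(\omega^*,\cdot)$, so that $\nabla_\omega f(\omega^*,\theta^*)=0$. By (6),

$$
\|\nabla\Phi(\omega^*+\xi)\|^2\le2l^2\|\xi\|^2+4\kappa l\,\delta(\omega^*+\xi,\theta^*).
$$

For the rule $Q_\Delta$, Lemma 4.1 and (3) bound the expectation by $l^2\Delta^2(d/2+\pi\kappa d+\pi\kappa^2r)$. For nearest rounding, $\|\xi\|^2\le d\Delta^2/4$ and (8) give the bound $\kappa^2l^2d\Delta^2$.

**Notation for the lower bounds.** Put $\omega^\circ=\frac\Delta2(1,\dots,1)$, $x=\omega-\omega^\circ$ and $\rho=\sqrt d\,\Delta/2$. Every grid point has $|x_i|\ge\Delta/2$ for all $i$, and hence $\|x\|\ge\rho$. Below, $\theta_i$ denotes the $i$th coordinate of $\theta$.

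**Lower bound in (a).** The function

$$
f=\tfrac l2\|x\|^2+l\sum_{i\le r}x_i\theta_i-\tfrac\mu2\|\theta\|^2
$$

belongs to $\mathcal F_r$ and has $\Phi=\frac l2\|x\|^2+\frac{\kappa l}2\sum_{i\le r}x_i^2$. At every grid point,

$$
\|\nabla\Phi\|^2\ge\tfrac14l^2\Delta^2\big(d-r+(1+\kappa)^2r\big)\ge\Gamma/4.
$$

**Lower bound in (b).** By (a), it suffices to prove a bound of order $\kappa l^2d\Delta^2$. Given the rule $q$, choose $u\in\{e_1,-e_1\}$ such that $\langle u,q(\omega^\circ)-\omega^\circ\rangle\ge0$ with probability at least $1/2$.

Let $\varphi(x)=3\|x\|^2-2\|x\|^3/\rho$ for $\|x\|\le\rho$, and $\varphi(x)=\rho^2$ otherwise. Its gradient $6(1-\|x\|/\rho)_+\,x$ is $6$-Lipschitz and has norm at most $3\rho/2$. Define

$$
f=\tfrac l4\|x\|^2+\tfrac l2\theta_1\langle u,x\rangle+\tfrac l{24}\,\varphi(x)\sin\frac{\theta_1}{\sqrt\kappa\,\rho}-\tfrac{3\mu}4\|\theta\|^2.
$$

The curvature in $\omega$ lies in $[l/4,3l/4]$. The curvature in $\theta$ lies in $[-2\mu,-\mu]$, and $2\mu\le l$. The matrix $J_\theta$ has a single nonzero row, of norm at most $l/2+l/16$. Hence $f\in\mathcal F_1\subseteq\mathcal F_r$.

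The function $\Phi$ is strongly convex. At $x=0$ the maximizer is $\theta=0$ and $\nabla\Phi=0$, so $\omega^\circ$ is the unique minimizer of $\Phi$.

Now take a grid point with $\langle u,x\rangle\ge0$. There $\varphi=\rho^2$ and $\nabla\varphi=0$. At $\theta_1=0$ we have $\partial_{\theta_1}f\ge l\rho/(24\sqrt\kappa)$. Since $\partial^2_{\theta_1}f\ge-2\mu$, the maximizer satisfies $\theta_1^*\ge\sqrt\kappa\,\rho/48$. Consequently,

$$
\langle u,\nabla\Phi\rangle=\tfrac l2\big(\langle u,x\rangle+\theta_1^*\big)\ge l\sqrt\kappa\,\rho/96.
$$

This holds at $q(\omega^\circ)$ with probability at least $1/2$. So $\mathbb E\|\nabla\Phi(q(\omega^\circ))\|^2\ge\kappa l^2d\Delta^2/(8\cdot96^2)$.

**Lower bound in (c).** Let $u$ be the unit vector in the direction of $q(\omega^\circ)-\omega^\circ$, and take

$$
f=\tfrac l2\|x\|^2+l\theta_1\langle u,x\rangle-\tfrac\mu2\|\theta\|^2\in\mathcal F_1.
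$$

Then $\Phi=\frac l2\|x\|^2+\frac{\kappa l}2\langle u,x\rangle^2$ is minimized at $\omega^\circ$, and

$$
\|\nabla\Phi(q(\omega^\circ))\|^2\ge(1+\kappa)^2l^2\rho^2\ge\kappa^2l^2d\Delta^2/4.\qquad∎
$$
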